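# ON THE LENGTH OF UNBRANCHED SIMPLE EXPERIMENTS THAT DECODE AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L(k)$ be the least length of a single input word, fixed in advance, the response to which determines the further behavior of any Mealy automaton with at most $k$ states and $a$ input letters. Up to polynomial factors, the classical bounds on $L(k)$ are $a^k$ and $a^{2k}$. We prove that the exponential growth rate of $L(k)$ is at least $\max(a^2-2a,\ a^2-a-6)$ for every $a\ge4$, and at most $a^2-a+o(a)$ as $a\to\infty$. For large alphabets this determines the first two terms of the rate.

All **automata** in this note are initial Mealy automata with a fixed input alphabet $X$ of $a\ge2$ letters and a fixed output alphabet $\{y_1,\dots,y_b\}$, $b\ge2$. The state reached from $s$ by a word $z$ is written $sz$. A word **distinguishes** two automata if their responses to it differ. It **residually distinguishes** them if it either distinguishes them or leaves them in equivalent states. Let $L(k)$ be the least length of a word that residually distinguishes every two automata with at most $k$ states. Such a word is exactly an unbranched simple experiment (no adaptivity, no resets) that decodes all these automata.

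The problem goes back to Moore [1], whose combination locks give a lower bound of order $a^k$. Lemma 1 of Barzdin' [2], which recovers results of Muchnik [3], gives
$$L(k)\le 4a^{2k+1}k\ln(bk);$$
see also the book [4]. The bounds of Vasilevskii [5] and Chow [6] concern a different task, in which the experiment may depend on one of the two automata. I know of no published lower bound on $L(k)$ with base greater than $a$, and no published upper bound with base less than $a^2$. This note shows how far the bound from [2] can be improved.

**Theorem 1.** *For every $a\ge4$,*
$$\liminf_{k\to\infty}L(k)^{1/k}\ \ge\ \rho:=\max(a^2-2a,\ a^2-a-6).$$
*This holds even if only strongly connected automata with two output letters have to be decoded.*

**Theorem 2.** *For every $\varepsilon>0$ there is an $a_0$ such that, for all $a\ge a_0$ and all $b$,*
$$\limsup_{k\to\infty}L(k)^{1/k}\ \le\ a^2-(1-\varepsilon)a.$$

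Both limits are therefore $a^2-a+o(a)$ as $a\to\infty$. Nothing new is claimed for $a=2,3$.

We begin with the lower bound. A **ladder** of height $n$ is a sequence of pairs of input letters $(u_1,v_1),\dots,(u_n,v_n)$, called **rungs**, with $u_{i+1}\ne v_i$. It defines a partial automaton graph on the **levels** $0,\dots,n$: the letter $u_i$ leads from $i-1$ to $i$, and $v_i$ leads back. A **tour** is the label of a walk from $0$ to $0$ that visits $n$ and does not visit $0$ in between.

A **folding** is a partition of the levels such that equally labelled edges starting in one class end in one class. The classes $[i]$ form a strongly connected partial automaton graph $Q$. The folding is **incomplete** if some transition of $Q$ is undefined.

**Lemma 1.** *Suppose that a ladder of height $n\ge2$ has an incomplete folding $Q$. Then there are two strongly connected automata, with at most $n+1+|Q|$ states and two output letters, such that every word residually distinguishing them contains a tour as a factor.*

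*Proof.* The states of $\mathfrak A$ are the levels and, separately, the classes. Level $0$ is initial. Keep the edges of the ladder and of $Q$, and send every undefined transition of $Q$ to level $0$. If the ladder has no edge labelled $x$ at level $i$, send $i$ under $x$ to the state $[i]x$. The output is $y_2$ on the ladder edge from $1$ to $0$, and $y_1$ elsewhere.

To obtain $\mathfrak B$, redirect the ladder edge from $n-1$ to $n$ so that it ends in $[n]$. In both automata every state leads to level $0$, so they become strongly connected once unreachable states are deleted.

Until the outputs first differ, the pair of current states is either $(s,s)$ with $s\ne n$, or $(i,[i])$ with $i\ge1$. The first form turns into the second only on the redirected edge. The outputs differ exactly when $v_1$ is read at $(1,[1])$. That pair can be reached from each of the pairs listed, so none of them is a pair of equivalent states.

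A residually distinguishing word must therefore produce a difference. Consider the first one, and the last preceding visit of $\mathfrak A$ to level $0$. The pair was then $(0,0)$, so $\mathfrak A$ has visited $n$ since. Positive levels are entered only along ladder edges. Hence the word read since that visit is a tour. ∎

Name four input letters $0,1,2,3$. A ladder is **$\ell$-admissible** if:

(i) its first $\ell$ rungs are $(1,0)$, the next is $(2,3)$, and any $\ell$ consecutive later rungs include a rung $(2,3)$;

(ii) no rung is $(0,0)$;

(iii) whenever $u_i=v_{i+1}$, no letter labels both an edge into $i-1$ and an edge into $i+1$.

Condition (iii) allows walks to be retraced backwards with one letter of lookahead, an idea familiar from Angluin's reversible automata [7].

**Lemma 2.** *If two $\ell$-admissible ladders have the same height, and a tour of one is a prefix of a tour of the other, then the ladders coincide.*

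*Proof.* Every tour ends with a word over $\{0,1\}$ having $\ell$ more zeros than ones, namely the part read after its last visit to level $\ell$. In an admissible ladder, a walk with such a label cannot cross a rung $(2,3)$. Nor can it lie above level $\ell$. Indeed, by (ii) two opposite crossings of a rung contribute at most $0$ to the excess of zeros, and by (i) fewer than $\ell$ rungs are available to it there. So the walk runs from $\ell$ to $0$. Consequently the two tours are the same word.

Let $f(\tau)$ and $f'(\tau)$ be the two walks, and suppose that the ladders agree below rung $i$. By determinism the walks coincide until one of them first crosses rung $i$, and the other crosses it at the same moment. Thus $u_i=u_i'$.

Let $\tau_0$ be the last time at which either walk is at level $i$. Suppose that $f(\tau)\ne f'(\tau)$ for some $\tau\ge\tau_0$, and take the last such $\tau$. Then $f(\tau+1)=f'(\tau+1)=l<i$, and we may assume that $f(\tau)=l+1$ and $f'(\tau)=l-1$. This gives $v_{l+1}=u'_l=u_l$. The preceding letter enters $l+1$ in the first ladder. It enters $l-1$ in the second ladder, and hence also in the first. This contradicts (iii).

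So both walks descend from $i$ at time $\tau_0$, and $v_i=v'_i$. Induction on $i$ completes the proof. ∎

A **core** is a ladder that satisfies (ii) and (iii), begins with two rungs $(2,3)$, and ends with two such rungs.

**Lemma 3.** *For $a\ge4$ there is a $\kappa>0$ such that, for every $c\ge5$, there are at least $\kappa\rho^c$ cores of height $c$.*

*Proof.* Start with two rungs $(2,3)$. A sequence ending in rung $i$ may be extended in two ways.

a) Add one rung, other than $(0,0)$, with $u_{i+1}\ne v_i$ and $v_{i+1}\ne u_i$. There are at least $\alpha=a^2-2a$ choices.

b) Add two rungs, the second other than $(0,0)$, with
$$v_{i+1}=u_i,\quad u_{i+1}\notin\{0,v_i,u_{i-1}\},\quad u_{i+2}\ne v_{i+1},\quad v_{i+2}\notin\{u_{i+1},v_i,u_{i-1}\}.$$
There are at least $\beta=(a-3)(a^2-4a+2)$ choices.

Both operations preserve (ii) and (iii), and the result determines the operations used. Any such sequence is completed to a core by an extension a) chosen from $\{1,2\}\times\{0,3\}$, followed by two rungs $(2,3)$.

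The number of cores is thus at least $N_{c-5}$, where $N_0=1$, $N_1=\alpha$ and $N_j=\alpha N_{j-1}+\beta N_{j-2}$. It suffices to check that $\rho(\rho-\alpha)\le\beta$. This is clear for $\rho=\alpha$. For $\rho=a^2-a-6$ we have $\beta-\rho(\rho-\alpha)=14a-42>0$. ∎

*Proof of Theorem 1.* Fix $r\ge3$, and put $c=2^r$ and $\ell=c+2r$. Take any sequence of $N$ cores of height $c$. Divide its terms into at most $N/c+a^{2c}$ groups, each consisting of at most $c$ identical cores. Give the members of each group distinct $r$-bit names.

Attach $r$ rungs at each end of every core, spelling its name outwards from the core. Above the core use $(1,3)$ and $(2,3)$ for the two bit values. Below it use $(2,0)$ and $(2,3)$. Stack the resulting $N$ blocks, in order, on a base consisting of $\ell$ rungs $(1,0)$ and one rung $(2,3)$. All added rungs lie in $\{1,2\}\times\{0,3\}$, so the result is an $\ell$-admissible ladder of height $N\ell+\ell+1$.

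Within each group, identify corresponding levels of the cores. Also identify the levels at distance $s\le r$ above two cores of the group whenever their names share the first $s$ bits, and do the same below the cores. The end levels of the blocks and the levels of the base remain singletons.

This partition is a folding, because a letter leading outwards determines the next bit and differs from the letter leading inwards. It is incomplete at $[0]$. Each group contributes one path and two binary trees, with at most $5c$ classes in total. Hence $|Q|\le5N+O(1)$ as $N\to\infty$.

The automata given by Lemma 1 have at most $N(\ell+5)+O(1)$ states. A word that residually distinguishes all these pairs contains tours of at least $(\kappa\rho^c)^N$ different ladders. By Lemma 2 these tours begin at different positions. Therefore
$$\liminf L(k)^{1/k}\ge(\kappa\rho^c)^{1/(c+2r+5)}.$$
Let $r\to\infty$. ∎

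The term $-a$ in Theorem 1 comes from the condition $u_{i+1}\ne v_i$. For the upper bound we show that every pair of automata that is hard for random words obeys nearly the same restriction.

**Lemma 4.** *Let $0<\varepsilon<1/3$, $a\ge a_0(\varepsilon)$ and $k\ge k_0(a,\varepsilon)$. There is a set $W$ of at most $a^{2k}e^{-(1-3\varepsilon)k/a}$ words, each of length less than $2k$, with the following property. Any two inequivalent automata with at most $k$ states are distinguished either by a word of $W$, or by a uniformly random word of length $4ak$ with probability at least $\frac12a^{-2k}e^{k/a}$.*

*Proof.* Fix an integer $G$ with $\ln G\ge\varepsilon^{-1}\ln\varepsilon^{-1}$, and put
$$\lambda=\ln a,\quad D=\lceil\lambda^2\rceil,\quad R=\lceil a\lambda^{1/4}\rceil,\quad m=\lceil a\lambda^{1/2}\rceil,\quad d=\Big\lceil\frac{k}{a\lambda}\Big\rceil.$$
Implied constants depend only on $\varepsilon$. The symbol $o(\cdot)$ refers to $a\to\infty$, with $k$ sufficiently large in terms of $a$.

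Take two inequivalent automata with disjoint state sets and no unreachable states. Let $w=w_0\dots w_t$ be a shortest distinguishing word, and let $p_j,q_j$ be the states in which $w_j$ is read. Put $\Delta=2k-t$. If $\Delta>d$, then $w$ alone gives the required probability. So assume that $\Delta\le d$.

**Step 1. Most levels are thin.** As in the equivalence test of Hopcroft and Karp [8], let $\sim_j$ be the equivalence relation on all the states generated by the pairs $(p_0z,q_0z)$ with $|z|<j$. For every letter $x$,
$$s\sim_js'\ \Longrightarrow\ sx\sim_{j+1}s'x.\tag{1}$$

For $j\le t$, the minimality of $w$ implies that $\sim_j$-related states respond equally to all words of length $t+1-j$. Hence $p_j\not\sim_jq_j$, whereas $p_j\sim_{j+1}q_j$. The number of classes thus falls at each of the times $0,\dots,t$. In particular $t+1<2k$. Call time $j$ **simple** if the passage from $\sim_j$ to $\sim_{j+1}$ merges only the classes of $p_j$ and $q_j$. At most $\Delta$ times are not simple.

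The **depth** of a state is its distance from the initial state of its automaton. Call a level $i\in[0,k)$ **thin** if the states of depth $i$ are exactly $p_i,q_i$ and they form a class of $\sim_{k+1}$.

The relation $\sim_{k+1}$ has at least $k-\Delta$ classes, each with at least two states. So at least $k-3\Delta$ classes have exactly two states. The relation is obtained from equality by at most $k+\Delta$ mergers, of which $k+1$ are made by the pairs $(p_i,q_i)$, $i\le k$. Hence at least $k-4\Delta$ of these pairs are classes.

Both states of such a pair have depth $i$. Otherwise a shorter word would lead to one of them, hence to both, giving $p_i\sim_iq_i$. At most $8\Delta$ other states remain. Thus at least $k-12\Delta$ levels are thin, and at most $24\Delta$ states have a depth that is not thin.

If a letter takes one state of a thin level to a thin level, then it takes both states to that level, since the two images are $\sim_{k+1}$-related.

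**Step 2. Other distinguishing words.** For $j<t$, let $F_j$ be the set of letters $x$ such that $p_jx$ and $q_jx$ lie in the $\sim_{j+1}$-classes of $p_{j+1}$ and $q_{j+1}$, one in each. Put $F_t=\{w_t\}$. Then $w_j\in F_j$ for all $j$. If $j$ and $j+1$ are simple, then
$$x\notin F_j,\quad s\sim_{j+1}s'\ \Longrightarrow\ sx\sim_{j+1}s'x.\tag{2}$$
Indeed, $\sim_{j+1}$ is generated by $\sim_j$, to which (1) applies, and by $(p_j,q_j)$. The images of this last pair are $\sim_{j+2}$-related. Since $j+1$ is simple and $x\notin F_j$, they are already $\sim_{j+1}$-related.

For a thin level $j$, let $\Lambda_j$ be the set of letters fixing $p_j$, or equivalently $q_j$. For all other $j\le t$ put $\Lambda_j=\varnothing$. The sets $\Lambda_j$ and $F_j$ are disjoint. Define
$$g_j=\frac{|F_j|}{1-|\Lambda_j|/a}\ge1.$$

Every word in $\Lambda_0^*F_0\Lambda_1^*F_1\cdots\Lambda_t^*F_t$ is distinguishing. To see this, note by induction, using (1), that the factor $\Lambda_j^*F_j$ is begun in the $\sim_j$-classes of $p_j$ and $q_j$. For thin $j$ these classes are singletons, so letters of $\Lambda_j$ change nothing. Finally, $\sim_t$-related states respond equally to $w_t$.

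A random infinite word has a prefix of this form with probability $a^{-t-1}\prod g_j$. The conditional expected length of that prefix is at most $a(t+1)<2ak$. By Markov's inequality, the second alternative of the lemma holds unless
$$\prod_{j=0}^tg_j\le e^{k/a}.\tag{3}$$
Assume (3) from now on.

**Step 3. Aligning the two halves of $w$.** The **height** of a class is the least depth of its states. For $k<j\le t$, let $h_j\le H_j$ be the heights of the $\sim_j$-classes of $p_j$ and $q_j$, arranged in increasing order. By (1),
$$H_{j+1}\le H_j+1.\tag{4}$$

A thin level is the height of at most one $\sim_j$-class. So if $H_j$ is thin, it is not the height of any class after time $j$. In particular $H$ takes each thin value at most once. If $H_j$ is not thin, then the number of classes whose height is not thin decreases at time $j$. This happens at most $24\Delta$ times.

Call a time $j\in(k,t]$, and also the level $H_j$, **regular** if $H_j$ is thin. All but $O(d)$ times in $(k,t]$ and all but $O(d)$ levels in $[0,k)$ are regular. Let $\nu$ be the decreasing bijection from the regular times to the regular levels. The function $j+\nu(j)$ has total variation $O(d)$.

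Call $j$ a **rise** if $j$ and $j+1$ are regular and $H_{j+1}=H_j+1$. Applying (1) to the lowest states of the two classes shows that $w_j$ then takes level $H_j$ to level $H_j+1$. Replacing $w_{H_j}$ by $w_j$ changes none of the pairs $(p_i,q_i)$, and different rises have different $H_j$. We may therefore assume that
$$w_j=w_{H_j}\quad\text{at every rise }j.\tag{5}$$

Suppose that there are $d$ disjoint quadruples of consecutive rises. Specify their starting times $j$ and the numbers $j-H_j$, which are nondecreasing by (4). Then (5) determines $4d$ letters of $w$ from its first $k$ letters. The proportion of words of length $t+1$ having such a description is at most
$$\binom kd\binom{3k}da^{-4d}\le(3e^2\lambda^2a^{-2})^d\le a^{-d}\le e^{-k/a}.$$
Put all these words into $W$, for every $t$. We may now assume that all quadruples of consecutive rises lie in a set of $O(d)$ times.

Cut $(k,t]$ into **windows** of $m$ consecutive times, discarding the remainder. A window is **clean** if its times are simple and regular, it meets no quadruple of consecutive rises, and $j+\nu(j)$ is constant on it. Only $O(d)=o(k/m)$ windows are not clean, so $(1-o(1))k/m$ windows are clean.

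The **alignment** consists of $t$, the set of clean windows, and the value of $j+\nu(j)$ on each of them. By the bound on the total variation, the number of possible alignments is at most
$$O(k^2)\,2^{O(k/m+d)}=e^{o(k/a)}.\tag{6}$$

Let $j$ lie in a clean window, at distance at least $5$ from its ends. Take the maximal time interval containing $j$ on which $H$ increases. It has at most four times; let its values be $i,\dots,i'$. These values occur only once, so by (4) all later values of $H$ are below $i$ and all earlier ones are above $i'$. Hence $\nu$ maps this time interval onto $[i,i']$, reversing the order. In particular,
$$|H_j-\nu(j)|\le3,\quad\text{and }H_j=\nu(j)\text{ if neither }j-1\text{ nor }j\text{ is a rise}.\tag{7}$$

**Step 4. Typical windows.** Fix an alignment and a clean window $J$. The **interior** of $J$ is obtained by removing its first $2R$ and last $2R$ times. A **near match** is a pair $(j,i)\in J\times\nu(J)$ with $|i-\nu(j)|\le3$ and $w_j=w_i$. A **match** is an interior time $j$ with $w_j=w_{\nu(j)}$. Call $J$ **typical** if none of the following events occurs.

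(A) There are two distinct near matches whose times differ by at most $8D$.

(B) There are an interior time $j$, a set $Z$ of $G$ letters, times $\tau_1<\dots<\tau_D$ in $[j-R-1,j)$, and levels $i_1,\dots,i_D$ within $4D$ of $\nu(j)$, such that $i_{s+1}\le i_s+3$ for $s<D$ and $w_{\tau_s}\in Z\cup\{w_{i_s}\}$ for all $s$.

(C) There are an interval of $R$ times in $J$ and $8D+1$ sets of letters, each of size at most $(1-1/G)a$ and of total size at most $a\ln G$, with the following property. After at most $5D$ times are deleted from the interval, each remaining subinterval has all its letters in one of the sets.

These events depend only on the letters in positions $J\cup\nu(J)$. We estimate their probabilities for a uniformly random word.

The probability of (A) is $O(mD/a^2)$.

In (B) the sequence $i_s-3s$ is nonincreasing, so there are at most $2^{12D}$ sequences of levels. The probability is at most
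$$m\,a^G\binom{R+1}D2^{12D}\Big(\frac{G+1}a\Big)^D\le m\,a^Ge^{-D}\le\frac1a.$$

In (C) the sets can be chosen in $e^{O(a\ln\lambda)}$ ways. The interval, the deleted times and the assignment of sets to subintervals can be chosen in $e^{O(\lambda^3)}$ ways. Each choice succeeds with probability at most $e^{-(R-5D)/G}$. Since $R\ge a\lambda^{1/4}$, the total is at most $1/a$.

So $J$ fails to be typical with probability at most $a^{-1/2}$.

**Step 5. Each match contributes a factor $G$ to (3).** Return to the word $w$ of our pair of automata. Let $j$ be a match in a typical clean window $J$, and put $n=\nu(j)$. We claim that
$$g_{j-2}\,g_{j-1}\prod_{|i-n|\le4D}g_i>G.\tag{8}$$

By (5) and (7), every rise near $j$ produces a near match. Since (A) fails, $j-2$, $j-1$ and $j+1$ are not rises. Neither is $j$, for then $H_j=n-1$ and $(j,n-1)$ would be a second near match. Hence
$$H_{j-1}=n+1,\qquad H_j=n,\qquad H_{j+1}=n-1.$$

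One of the two classes merged at time $j$ contains $p_n$. The other contains a state $s'$ of depth $h_j$. The two classes merged at time $j+1$ therefore contain $p_nw_j=p_{n+1}$ and $s'w_j$ respectively, and one of them has height $n-1$. If it is the class of $s'w_j$, then $h_j\ge n-2$. If it is the class of $p_{n+1}$, then $h_{j-1}\ge n-1$, because this class contains both classes merged at time $j-1$. In either case there is a time $J_0\in\{j-1,j\}$ with
$$H_{J_0}-h_{J_0}\le2.$$

For $J_0-R\le\tau\le J_0$, let $\eta_\tau$ be the height of the $\sim_{J_0}$-class of $p_\tau$. Then $\eta_{J_0}\ge n-2$ and $\eta_\tau\le H_\tau\le\nu(J_0-R)+3$. By the last paragraph of Step 3, every level from $n+5$ to $\nu(J_0-R)+3$ is a value of $H$ at a time before $J_0$. Such a level is not the height of a $\sim_{J_0}$-class. Consequently $\eta_\tau\le n+4$.

Let $\tau<J_0$, and let $s$ be a lowest state in the $\sim_{J_0}$-class of $p_\tau$. By (1), $sw_\tau\sim_{J_0+1}p_{\tau+1}$. The $\sim_{J_0}$-classes of these two states either coincide or are the two classes merged at time $J_0$. Hence
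$$\eta_{\tau+1}\le\eta_\tau+3.\tag{9}$$

Call $\tau$ **special** if $w_\tau\in F_{J_0-1}\cup F_{\eta_\tau}$. Suppose that $\tau$ is not special and that the levels $\eta_\tau$ and $\eta_\tau+1$ are thin. Then $sw_\tau\sim_{J_0}p_{\tau+1}$ by (2), and $sw_\tau$ has depth at most $\eta_\tau$. So
$$\eta_{\tau+1}\le\eta_\tau,\quad\text{with equality only if }w_\tau\in\Lambda_{\eta_\tau}.\tag{10}$$
All levels within $2R$ of $n$ are thin. Backward induction using (9) and (10) therefore gives $\eta_\tau\ge n-2-3\sigma$, as long as the number $\sigma$ of special times in $[\tau,J_0)$ is at most $D$.

Suppose that (8) fails. Since a product of positive integers $f$ is at least $1+\sum(f-1)$, there is a set $Z$ of $G$ letters with $F_{J_0-1}\cup F_i\subseteq Z\cup\{w_i\}$ for all $|i-n|\le4D$. For these $i$ we also have $|\Lambda_i|\le(1-1/G)a$ and $\sum|\Lambda_i|\le a\ln G$.

If there are at least $D$ special times, then the last $D$ of them, with the levels $\eta_\tau$, witness (B).

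If there are fewer, then $\eta$ stays within $4D$ of $n$. Its total ascent is at most $3D$ and its net descent is at most $6$, so it descends at most $3D+6$ times. Delete the special times and the times of descent, at most $5D$ in all. By (10), the sets $\Lambda_i$ witness (C).

Both cases contradict typicality, which proves (8).

**Step 6. Counting.** Since (A) fails in typical windows, the products (8) for different matches use disjoint sets of indices. By (3), the typical clean windows together contain at most $k/(a\ln G)$ matches. For every alignment, put into $W$ all words of length $t+1$ with this property. Then $w\in W$, and $W$ does not depend on the automata.

Fix an alignment and choose a word uniformly at random. For a clean window $J$, put $\xi_J=\varepsilon^{\mu}$ if $J$ is typical and has $\mu$ matches, and $\xi_J=1$ if $J$ is not typical. The sets $J\cup\nu(J)$ are disjoint, so the $\xi_J$ are independent. By Step 4,
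$$\mathbf E\,\xi_J\le a^{-1/2}+\Big(1-\frac{1-\varepsilon}a\Big)^{m-4R}\le e^{-(1-\varepsilon-o(1))m/a}.$$

The words just selected satisfy $\prod\xi_J\ge\varepsilon^{k/(a\ln G)}\ge e^{-\varepsilon k/a}$. By Markov's inequality their proportion is at most $e^{-(1-2\varepsilon-o(1))k/a}$. Summing over the alignments by (6), and adding the words selected in Step 3, gives the required bound on $|W|$. ∎

*Proof of Theorem 2.* We use the concatenation argument of [2] with a different distribution of blocks. With probability $1/2$ a block is a uniformly chosen word of $W$; otherwise it is a uniformly chosen word of length $4ak$. By Lemma 4, a block distinguishes any given inequivalent pair with probability at least
$$\pi=\tfrac14a^{-2k}e^{(1-3\varepsilon)k/a}.$$

Concatenate $T$ independent blocks. As long as two automata have not been residually distinguished, their current states are inequivalent. So the concatenation fails for a given pair with probability at most $e^{-\pi T}$. There are at most $(bk)^{2ak}$ pairs to consider, so some concatenation serves all of them once $T>2ak\ln(bk)/\pi$. Hence
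$$\limsup L(k)^{1/k}\le a^2e^{-(1-3\varepsilon)/a}\le a^2-(1-3\varepsilon)a+\tfrac12.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

We close with two comparisons. First, the nonuniform choice of blocks is necessary. Take two automata that count consecutive zeros modulo $k$ and modulo $k-1$ respectively. Let every other letter reset the count, and let each automaton emit $y_2$ only on a zero read at count $k-2$. Any word residually distinguishing them contains $0^{2k-2}$. So a uniformly random word, which underlies the count in [2], needs length of order at least $a^{2k-2}$ to succeed with probability $1/2$.

Second, branching experiments are much shorter. The next bound combines the halving method [9] with observation tables [10], and no novelty is claimed for it.

**Theorem 3.** *For fixed $a,b\ge2$, the automata with at most $k$ states can be decoded by a branching simple experiment of length $O(a^kk^3\log k)$.*

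*Proof.* Let $V$ be the set of operators that the automaton may currently realize, and put $\gamma=1/(4(a+k)a^k)$. Initially $|V|\le(bk)^{ak}$. It suffices to show that, when $|V|\ge2$, some word of length at most $2k+1$ has no response shared by more than $(1-\gamma)|V|$ operators.

Suppose instead that every such word $z$ has a dominant response $f(z)$. Start with the set of suffixes $E=X$. Label each word $u$ of length at most $k$ by the list of the last $|e|$ letters of $f(ue)$, $e\in E$. If words $u,u'$ of length less than $k$ have equal labels, but the labels of $ux$ and $u'x$ differ at $e$, add $xe$ to $E$. This increases the number of labels.

During the first $k$ additions there are at most $2a^k(a+k)$ words $ue$, each of length at most $2k+1$. More than half of $V$, hence at least two operators, agree with $f$ on all of them. So there are at most $k$ labels, and the process stops after fewer than $k$ additions. Every reachable state is reached by a word of length less than $k$, so the final labels define one automaton realizing both operators. This is a contradiction. ∎

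By Theorems 1 and 3, giving up branching lengthens the experiment by an exponential factor for every $a\ge4$. For large $a$ it nearly squares the length.

## CITED LITERATURE

1. E. F. Moore, Gedanken-experiments on sequential machines, in *Automata Studies*, Princeton, 1956.
2. Ya. M. Barzdin', On decoding automata in the absence of an upper bound on the number of states, *Dokl. Akad. Nauk SSSR*, 1970.
3. A. A. Muchnik, *Problems of Cybernetics*, issue 20, Moscow, 1968 (cited according to [2]).
4. B. A. Trakhtenbrot, Ya. M. Barzdin', *Finite Automata: Behavior and Synthesis*, Nauka, Moscow, 1970.
5. M. P. Vasilevskii, Failure diagnosis of automata, *Cybernetics* 9, 1973.
6. T. S. Chow, Testing software design modeled by finite-state machines, *IEEE Trans. Software Eng.* 4, 1978.
7. D. Angluin, Inference of reversible languages, *J. ACM* 29, 1982.
8. J. E. Hopcroft, R. M. Karp, *A linear algorithm for testing equivalence of finite automata*, technical report, Cornell University, 1971.
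9. Ya. M. Barzdin', R. V. Freivald, On the prediction of general recursive functions, *Soviet Math. Dokl.* 13, 1972.
10. D. Angluin, Learning regular sets from queries and counterexamples, *Information and Computation* 75, 1987.
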